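# A Short Proof of the Mixing Time Lower Bound for Simplified BART

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Additive Regression Trees (BART) is fitted by running a Markov chain on decision trees. Ronen, Saarinen, Tan, Duncan and Yu studied a simplified version with one tree and only grow and prune moves. They showed that its mixing time is at least exponential in the number of data points. We give a short proof of their theorem, with the same exponent, the same order of error and the same probability. The proof never evaluates a marginal likelihood and never examines the data leaf by leaf. Two deterministic inequalities reduce the theorem to the concentration of two sample means, and the only result we import is Hoeffding's inequality.

## 1 Introduction

Bayesian CART (Chipman et al., 1998) and BART (Chipman et al., 2010) put a prior on decision trees and explore the posterior by Markov chain Monte Carlo (MCMC). Their output reflects the posterior only once the chain has mixed, so it matters how the mixing time depends on the sample size $n$. Ronen et al. (2022) proved a lower bound exponential in $n$ for a single-tree sampler that they call *simplified BART*. This paper gives an elementary proof of that bound.

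### 1.1 Prior work on mixing of tree samplers

Ronen et al. (2022) observed that a grow and prune chain can replace its root split only by visiting the tree with a single node. This tree is therefore a bottleneck between two well-fitting trees with different root splits. Our proof keeps this idea, which is theirs.

Two later papers treat related questions. Kim and Ročková (2025) bound mixing times for dyadic trees in one dimension, and their lower bound comes from a deep isolated signal. Tan et al. (2024) bound hitting times for sums of trees by relating the marginal likelihood to the Bayesian information criterion. Both papers work with conjugate Gaussian marginal likelihoods. We know of no proof of the theorem of Ronen et al. other than the original one.

The devices we use are classical. The union bound in Lemma 2 is a version of the usual argument behind the conductance bound (Levin et al., 2009, Chapter 7). Bounding a marginal likelihood from below by the contribution of a neighborhood of the truth is standard in Bayesian asymptotics (Schwartz, 1965; Ghosal et al., 2000). Mossel and Vigoda (2006) used priors with density bounded below in a similar way to prove slow mixing on phylogenetic trees.

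### 1.2 Our contributions

Most of the original proof is spent on a two-sided estimate of a likelihood ratio. This leads to a quadratic form in the leaf averages whose matrix depends on the random leaf counts. The theorem needs only one side of the estimate. For that side, one can evaluate the likelihood near the *true* regression function instead of the *fitted* one. The leaf averages and counts then never appear. Table 1 lists the resulting changes.

**Table 1.** The ingredients of the two proofs.

| Step | Ronen et al. (2022) | This paper |
|---|---|---|
| Markov chain | Conductance bound and the Metropolis-Hastings flow across the bottleneck | Stationarity and a union bound |
| Likelihood ratio | Conjugate Gaussian formula, with bounds on its shrinkage and determinant terms | Prior mass of a cube |
| Concentration | Conditioning on leaf counts, the Hanson-Wright inequality, a cross term, and two further bounds to remove the conditioning | Hoeffding's inequality for two sample means |

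## 2 Preliminaries

We use the model and sampler of Ronen et al. (2022).

### 2.1 The Bayesian model

**Parameter space:** The features lie in the grid $\{1,\dots,m\}^d$. A tree structure $\mathcal T$ partitions the grid recursively by rules of the form $x_v\le\tau$. Any leaf containing two grid points can be split so as to separate them. The set $\Omega$ of tree structures is finite, and $\mathcal T_0$ denotes the tree with a single node. A tree with $b$ leaves and a vector $\Theta\in\mathbb R^b$ determine the function $f$ that equals $\Theta_\ell$ on leaf $\ell$.

**Priors:** The prior $p(\mathcal T)$ is the branching process prior of Chipman et al. (1998). We use only that it is positive on $\Omega$ and does not depend on the data. Given $\mathcal T$, the coordinates of $\Theta$ are independent $\mathcal N(\bar\mu,\sigma^2)$ variables.

**Data likelihood:** Given $f$ and $\mathbf X=(\mathbf x_i)_{i=1}^n$, the model treats the responses $\mathbf y=(y_i)_{i=1}^n$ as independent, with $y_i\sim\mathcal N(f(\mathbf x_i),a\sigma^2)$. The numbers $\bar\mu\in\mathbb R$ and $a,\sigma>0$ are fixed. For a function or a constant $f$, write

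$$R(f)=\sum_{i=1}^n\big(y_i-f(\mathbf x_i)\big)^2 .$$

By definition, the marginal likelihood of a tree is

$$p(\mathbf y\mid\mathcal T,\mathbf X)=(2\pi a\sigma^2)^{-n/2}\int e^{-R(f)/(2a\sigma^2)}\,p(\Theta\mid\mathcal T)\,d\Theta. \tag{1}$$

### 2.2 Simplified BART

Simplified BART is a Metropolis-Hastings chain on $\Omega$. With probability $1/2$ it proposes to **Grow** the tree by splitting a random leaf. Otherwise it proposes to **Prune** the tree by merging a random pair of sibling leaves. We write $Q$ for its transition kernel. Its stationary distribution is the posterior

$$\pi(\mathcal T)\propto p(\mathcal T)\,p(\mathbf y\mid\mathcal T,\mathbf X).$$

## 3 Mixing Time Lower Bound

**Notation on probabilities:** The data are $n\ge2$ independent copies of a pair $(\mathbf x,y)$, whose law need not follow the Bayesian model. The symbols $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ refer to this law. Let $f_0(\mathbf x)=\mathbb E\{y\mid\mathbf x\}$, with $f_0=0$ at grid points of probability zero. Let $\bar y$ be the sample mean of the responses. The mixing time is

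$$t_{mix}=\min\Big\{t:\ \max_{\mathcal T\in\Omega}\|Q^t(\cdot\mid\mathcal T)-\pi\|_{\mathrm{TV}}\le \tfrac14\Big\}.$$

**Theorem 1 (Mixing time lower bound; Ronen et al., 2022).** *Suppose that the root can be split in at least two ways and that $|y|\le K$. With probability at least $1-1/n$,*

$$t_{mix}\ \ge\ \exp\left(\frac{n}{2a\sigma^2}\operatorname{Var}\{f_0(\mathbf x)\}-O\big(\sqrt{n\log n}\big)\right).$$

*The implied constant depends only on $K$, $m$, $d$ and the hyperparameters.*

Ronen et al. write the first hypothesis as "$d\ge2$ or $m\ge2$". They count $md$ root splits, so this is the same condition. Appendix A.2 discusses the other way of counting.

The proof uses two lemmas, which hold for every data set with responses in $[-K,K]$. Each is proved in a few lines in Appendix A.1. The first expresses the bottleneck at $\mathcal T_0$.

**Lemma 2 (Mixing time and posterior odds).** *If $\mathcal T_1,\mathcal T_2\ne\mathcal T_0$ have different root splits, then*

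$$t_{mix}\ \ge\ \min_{j=1,2}\frac{\pi(\mathcal T_j)}{4\,\pi(\mathcal T_0)}.$$

The second says that $\mathcal T_0$ explains the data no better than the constant $\bar y$, while a tree that can represent $f_0$ explains them almost as well as $f_0$. Let $\gamma>0$ be the minimum of the $\mathcal N(\bar\mu,\sigma^2)$ density on $[-K-1,K+1]$.

**Lemma 3 (Likelihood ratio and squared error).** *If $\mathcal T$ has $b$ leaves and $f_0$ is constant on each of them, then*

$$\frac{p(\mathbf y\mid\mathcal T,\mathbf X)}{p(\mathbf y\mid\mathcal T_0,\mathbf X)}\ \ge\ \Big(\frac{2\gamma}{n}\Big)^{b}\exp\left(\frac{R(\bar y)-R(f_0)-4K-1}{2a\sigma^2}\right).$$

It remains to bound $R(\bar y)-R(f_0)$, which involves no tree. We use Hoeffding's inequality (Hoeffding, 1963, Theorem 2): if $Z_1,\dots,Z_n$ are i.i.d. with $|Z_i|\le B$, then for every $\varepsilon>0$,

$$\mathbb P\Big\{\Big|\frac1n\sum_{i=1}^n Z_i-\mathbb EZ_1\Big|>B\varepsilon\Big\}\le2e^{-n\varepsilon^2/2}. \tag{2}$$

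**Proof of Theorem 1.** Put $\mu=\mathbb Ey$, $V=\operatorname{Var}\{f_0(\mathbf x)\}$ and $W_i=(y_i-\mu)^2-(y_i-f_0(\mathbf x_i))^2$. Since $R(\bar y)=R(\mu)-n(\bar y-\mu)^2$, we have

$$R(\bar y)-R(f_0)=\sum_{i=1}^nW_i-n(\bar y-\mu)^2 .$$

The $W_i$ are i.i.d. with $|W_i|\le4K^2$, and $\mathbb EW_i=V$ by the law of total variance. Apply (2) to the $W_i$ and to the $y_i$ with $\varepsilon=\sqrt{2\log(4n)/n}$. Each bound fails with probability at most $1/(2n)$. Hence, with probability at least $1-1/n$,

$$R(\bar y)-R(f_0)\ \ge\ nV-K^2n(4\varepsilon+\varepsilon^2). \tag{3}$$

Take two different root splits, and continue each until no leaf contains two grid points. This gives trees $\mathcal T_1,\mathcal T_2$, with $b_1,b_2$ leaves, to which both lemmas apply. Using $p(\mathcal T_0)\le1$, we obtain on the event (3) that

$$t_{mix}\ \ge\ \min_{j=1,2}\ \frac{p(\mathcal T_j)}{4}\Big(\frac{2\gamma}{n}\Big)^{b_j}\exp\left(\frac{nV-K^2n(4\varepsilon+\varepsilon^2)-4K-1}{2a\sigma^2}\right). \tag{4}$$

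The two trees depend only on $m$ and $d$, so the factor before the exponential is $e^{-O(\log n)}$. Since $n(4\varepsilon+\varepsilon^2)=O(\sqrt{n\log n})$, the theorem follows. ∎

## 4 Discussion

The bound (4) is explicit and holds for every $a>0$ and every $\bar\mu$. Fully grown trees were chosen only for convenience. Any two trees with different root splits will do, provided $f_0$ is constant on their leaves.

The argument also shows which assumptions matter. The Gaussian leaf prior enters only through $\gamma$, so it can be replaced by any fixed density that is bounded away from zero on $[-K-1,K+1]$. The sampler enters only through the stationarity of $\pi$ and the fact that replacing the root split requires a visit to $\mathcal T_0$. Thus (4) also holds for data-adaptive grow and prune proposals.

**Future directions:** The limitations of the original theorem remain. It does not cover sums of trees, or the Change and Swap moves, which can alter the root directly. It also concerns the worst starting state and convergence of tree structures rather than of fitted functions. Tan et al. (2024) address these last two points through hitting times. It would be interesting to know whether one-sided estimates like Lemma 3 can shorten their arguments too.

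## A Appendix

### A.1 Proof details for Section 3

#### A.1.1 Proof of Lemma 2 (Mixing time and posterior odds)

Let $S_j$ be the set of trees with the same root split as $\mathcal T_j$. The sets $S_1$ and $S_2$ are disjoint, so we can fix $j$ with $\pi(S_j^c)\ge1/2$. For every $s\ge1$, stationarity gives

$$\pi(\mathcal T_j)\,Q^s(\mathcal T_0\mid\mathcal T_j)\le\sum_{\mathcal T\in\Omega}\pi(\mathcal T)\,Q^s(\mathcal T_0\mid\mathcal T)=\pi(\mathcal T_0).$$

The only move that leaves $S_j$ is to prune the root split, which produces $\mathcal T_0$. Let $t=t_{mix}$, which we may assume is finite. The definition of $t_{mix}$ and a union bound give

$$\frac14\ \le\ \pi(S_j^c)-\frac14\ \le\ Q^t(S_j^c\mid\mathcal T_j)\ \le\ \sum_{s=1}^tQ^s(\mathcal T_0\mid\mathcal T_j)\ \le\ t\,\frac{\pi(\mathcal T_0)}{\pi(\mathcal T_j)}. \qquad ∎$$

#### A.1.2 Proof of Lemma 3 (Likelihood ratio and squared error)

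Under $\mathcal T_0$ the function $f$ is constant, so $R(f)\ge R(\bar y)$. The integral in (1) is therefore at most $e^{-R(\bar y)/(2a\sigma^2)}$.

Under $\mathcal T$, let $\theta_\ell\in[-K,K]$ be the value of $f_0$ on leaf $\ell$, taking $\theta_\ell=0$ if the leaf contains no grid point. The cube $\{\Theta:\max_\ell|\Theta_\ell-\theta_\ell|\le1/n\}$ has prior probability at least $(2\gamma/n)^b$. Since $|y_i-f_0(\mathbf x_i)|\le2K$, on this cube we have

$$R(f)\le\sum_{i=1}^n\Big(|y_i-f_0(\mathbf x_i)|+\frac1n\Big)^2\le R(f_0)+4K+1 .$$

The integral in (1) is therefore at least $(2\gamma/n)^b\,e^{-(R(f_0)+4K+1)/(2a\sigma^2)}$. Dividing the two bounds proves the lemma. ∎

### A.2 Counting root splits

This remark concerns the statement of Theorem 1 and is not used in its proof. Ronen et al. assign each root split the proposal probability $1/(2md)$, which counts all $m$ thresholds of each feature. Their hypothesis "$d\ge2$ or $m\ge2$" then says exactly that there are at least two root splits, and their proof uses it in that form.

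One may prefer to forbid thresholds that leave a child with no grid point. There are then $d(m-1)$ root splits, and Theorem 1 covers every case except $m=1$ and $(d,m)=(1,2)$. Under this convention both exceptions are necessary:

- If $m=1$, the chain has one state and $t_{mix}=0$.
- If $(d,m)=(1,2)$, the chain has two states, each of which proposes the other with probability $1/2$. One of these proposals is always accepted, so the second eigenvalue lies in $[0,1/2]$. Hence $t_{mix}\le2$ for every data set.
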